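# Log-concavity and the limits of convergence in misspecified learning

Claude

*Autonomous unpublished manuscript*

Heidhues, Kőszegi, and Strack (2021) show that a misspecified agent who learns about a one-dimensional fundamental, and believes the noise to be normal, eventually settles on a belief. I determine how far normality can be relaxed. Consider positive noise densities whose logarithm has a bounded continuous second derivative, and a smooth concave decision problem whose solution responds to the fundamental. Beliefs converge in every environment with bounded misinference and no interval of stationary beliefs if and only if the agent's noise density is log-concave. For any other density, there is an open set of environments in which, with probability 1, she alternates between two convictions in spells of geometrically growing length, so that even her action frequencies diverge. I also identify the threshold of misinference above which this can happen. For Student-$t$ noise with $\nu$ degrees of freedom, it is asymptotic to $\sqrt{\nu}$.

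**Keywords.** Misspecified model, Bayesian learning, log-concavity, cycles.

**JEL classification.** D83, D90.

## 1. Introduction

When a person acts on a wrong model, her actions affect the evidence she goes on to misread, and her beliefs need not settle. Heidhues, Kőszegi, and Strack (2021, henceforth HKS) identify a broad class of problems in which they do. HKS attribute convergence to two properties: states and actions are continuous, and the posterior is summarized by a single number. They show by example that the first property matters. The second is left untested, and it is delicate. It rests on the agent's theory of the noise, and is lost if a believer in normal noise allows for rare outliers.

In this paper, I ask which theories of additive noise support their convergence result. Under the regularity conditions of Section 3, the answer is exactly the log-concave ones. Outside this class, convergence can fail robustly, almost surely, and in time averages, even if the prior and the true noise are both normal.

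Section 2 discusses earlier work, and Section 3 sets up the model. As in HKS, noise enters inside the production function, so the agent backs out a perceived signal from each output. Her *misinference* is the largest gap between the perceived and the true signal. I call a distribution of perceived signals *tied* if more than one fundamental fits it best.

Section 4 contains the main construction. A tie appears to be a knife-edge case. I show, however, that arbitrarily close to *every* tied distribution lies an open set of environments in which the agent cycles with probability 1. The ratio between successive switching dates can be made to approximate any number above 1, and the effect of actions on signals can be made arbitrarily weak. This yields a threshold, which I call the agent's *tolerance*. Below it, beliefs converge as long as the stationary beliefs contain no interval. Above it, they can cycle.

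In Section 5, I show that the tolerance is infinite if and only if the subjective noise density is log-concave. In Section 6, I compute its asymptotic value for two nearly normal agents. An agent who assigns a small probability $\alpha$ to a noisier observation, for example, has a tolerance of order only $\sqrt{\log(1/\alpha)}$. Section 7 concludes. Proofs are in the Appendix.

## 2. Related literature

The closest convergence result beyond HKS is due to Esponda, Pouzo, and Yamamoto (2021). With finitely many actions and a one-dimensional parameter, they obtain convergence under an identifiability condition that requires a unique best fit for every distribution of actions. The convergence half of my threshold result adapts their insight to the HKS setting, and I do not claim the idea as new. My contribution is the converse: in this setting, any failure of uniqueness can be perturbed into robust divergence of action frequencies. Fudenberg, Lanzani, and Strack (2021) and Frick, Iijima, and Ishii (2023) give other conditions for convergence and stability.

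Examples of nonconvergence go back to Nyarko (1991) and Fudenberg, Romanyuk, and Strack (2017). Dai, Chen, and Qian (2026) study persistent fluctuations when the agent samples from a posterior over finitely many models. Fluctuating beliefs are compatible with convergent action frequencies, and Li and Oikonomou (2024) show that frequencies generically do converge when there are two actions. Both they and Esponda, Pouzo, and Yamamoto (2021) give three-action examples of cycling frequencies, in the spirit of Shapley (1964). These examples choose the agent's model and payoffs so as to produce a cycle. I take a one-dimensional model, the payoffs, the prior, and the true noise as given, and choose only the true technology.

In statistics, Berk (1966) observed that the posterior can oscillate at an exact tie. Freedman and Diaconis (1982) showed that location estimators based on nonconvex losses can be inconsistent, and gave positive results for convex losses; see also Diaconis and Freedman (1986) and Mizera (1994). The link between nonconvexity and multiple best fits comes from this literature. With independent data and a fixed noise density, however, breaking the tie restores convergence of the posterior. The cycles below survive all sufficiently small perturbations.

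## 3. Learning environment

### 3.1 *Setup*

**The objective environment.** In period $t=1,2,\dots$, the agent chooses $a_t$ from an open interval $A=(\underline a,\overline a)$ and observes output $Q(a_t,b_t)$. The states $b_t$ are i.i.d. with finite variance, a positive $C^1$ density $h$, and distribution function $H$.

**The agent's subjective beliefs.** She believes that output is $\tilde Q(a_t,b_t)$, where $\tilde Q$ is $C^2$ and $\tilde Q_b>0$. She also believes that $b_t=\theta+\epsilon_t$, where the $\epsilon_t$ are i.i.d. with density $f$. Her prior $\pi_0$ over $\theta$ has full support on $\mathbb R$, and $\pi_t$ is her posterior after $t$ periods.

On seeing output, she infers the signal $y_t=T(b_t,a_t)$ defined by
$$Q(a,b)=\tilde Q\big(a,T(b,a)\big).$$
HKS write $\tilde b$ for $T$. Given $\tilde Q$, choosing the true technology amounts to choosing $T$. An *environment* is a $C^2$ function $T:\mathbb R\times A\to\mathbb R$ with $T_b>0$, bounded $T_a$, and finite *misinference* $\sup_{b,a}|T(b,a)-b|$. The last two requirements are parts (i) and (ii) of HKS's Assumption 1. Distances between environments are measured in the supremum norm.

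I maintain two assumptions throughout.

**Assumption 1.** The density $f$ is positive and $C^2$, and $(\log f)''$ is bounded.

**Assumption 2.** The function $M(a,\theta)=\int\tilde Q(a,\theta+\epsilon)f(\epsilon)\,d\epsilon$ is finite and $C^2$. Everywhere, $M_{aa}<0$, $M_{a\theta}\ne0$, and $\lim_{a\to\underline a}M_a>0>\lim_{a\to\overline a}M_a$. For each $a$, $M(a,\cdot)$ is $\pi_0$-integrable.

Assumption 1 covers normal, logistic, and Student-$t$ noise. If $f$ and $\pi_0$ have finite means, Assumption 2 holds for
$$\tilde Q(a,b)=b-\tfrac12\Big(\sqrt{1+(a-b)^2}-1\Big),\tag{1}$$
which is an instance of the payoff in HKS's macroeconomic application.

### 3.2 *Preliminaries*

The agent sees no reason to experiment, so $a_{t+1}$ maximizes $\int M(a,\theta)\,d\pi_t(\theta)$. Let $a^*(\theta)$ maximize $M(\cdot,\theta)$. By Assumption 2, $a^*$ is $C^1$ with a nonvanishing derivative.

Let $\rho=\log(\max f/f)$, and for a function $p$ define
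$$K_p(\theta)=\int\rho(y-\theta)p(y)\,dy .$$
When $p$ is a density, the minimizers of $K_p$ are its *best fits*. They are the fundamentals that maximize expected log-likelihood. The density is *tied* if it has more than one best fit.

For a positive $C^1$ density $p$ with distribution function $F_p$, let $T_p=F_p^{-1}\circ H$. This is the increasing map that turns true states into signals with density $p$. Put
$$d(p)=\sup_b|T_p(b)-b|,\qquad \mathcal P_\Delta=\{p:d(p)\le\Delta\},\qquad \mathcal P=\bigcup_{\Delta<\infty}\mathcal P_\Delta .$$
The condition $d(p)\le\Delta$ is equivalent to $H(y-\Delta)\le F_p(y)\le H(y+\Delta)$ for all $y$, so $\mathcal P_\Delta$ is convex. In an environment with misinference at most $\Delta$, the density $p_a$ of $T(b_t,a)$ belongs to $\mathcal P_\Delta$.

**Definition 1** (Stationary belief). A point $\theta$ is *stationary* if it is a best fit of $p_{a^*(\theta)}$. An environment is *regular* if its set of stationary points contains no nondegenerate interval.

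When $f$ is normal, these are the stationary points of HKS, and their crossing condition implies regularity.

**Definition 2** (Tolerance). The agent's *tolerance* is
$$\Delta^*=\inf\{d(p):p\in\mathcal P\text{ is tied}\},$$
with $\Delta^*=\infty$ if no $p\in\mathcal P$ is tied.

The tolerance depends only on $f$ and $h$.

## 4. Cycles in the agent's beliefs

For $\lambda>1$ and $c>0$, let $\sigma^c(s)=(-1)^{\lfloor\log_\lambda(s/c)\rfloor}$. This sign switches at the dates $c\lambda^k$, $k\in\mathbb Z$. I use $\pm1$ and $\pm$ interchangeably as indices.

**Definition 3** (Cycle). A path is a $(\lambda,\varepsilon)$-*cycle* between $\theta_-$ and $\theta_+$ if the following holds for every sufficiently large $t$. There is a $c>0$, which may depend on $t$, such that in all but at most $\varepsilon t$ of the periods $s\le t$,
$$\pi_s\big([\theta-\varepsilon,\theta+\varepsilon]\big)\ge1-\varepsilon\quad\text{and}\quad|a_{s+1}-a^*(\theta)|\le\varepsilon,\qquad\text{where }\theta=\theta_{\sigma^c(s)}.$$

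The main result says that every tie is close to robust cycles.

**Theorem 1.** *Let $p\in\mathcal P$ be tied, with smallest and largest best fits $\theta_-<\theta_+$. For every $\lambda>1$ and $\varepsilon>0$, there are an environment $T^\circ$ and a number $\iota>0$ with the following properties.*

*(i) Everywhere, $|T^\circ(b,a)-T_p(b)|\le\varepsilon$ and $|T^\circ_a(b,a)|\le\varepsilon$.*

*(ii) No environment within distance $\iota$ of $T^\circ$ has a stationary belief.*

*(iii) In each such environment, for every full-support prior satisfying Assumption 2, the path is almost surely a $(\lambda,\varepsilon)$-cycle between $\theta_-$ and $\theta_+$.*

To see the idea, think of the agent as weighing a high explanation of her data against a low one. The natural way to prevent convergence is to let each explanation generate evidence for the other. But that pushes her toward indifference, where she can switch rapidly with stable frequencies. Long spells require an environment that first confirms a conviction and later undermines it. This seems to call for memory, whereas $T$ depends only on the current action and state.

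The continuum of fundamentals supplies the memory. Let $m\in[-1,1]$ be the share of past periods spent on the high explanation minus the share spent on the low one. I arrange that the exact location of each posterior peak moves slightly with $m$. The action then reveals both which explanation the agent favors and the value of $m$. The environment responds with evidence that supports a fresh conviction and contradicts an entrenched one. If $z$ is a suitable multiple of the log odds of the high explanation divided by $t$, then approximately
$$\frac{dm}{d\log t}=\operatorname{sign}z-m,\qquad\frac{dz}{d\log t}=r\operatorname{sign}z-m-z,\tag{2}$$
where $r\in(0,1)$ is a design parameter. This is a piecewise linear oscillator of the kind familiar from McKean (1970). Its switching dates grow by the factor $\lambda$ when
$$r=1-\frac{2\log\lambda}{\lambda-\lambda^{-1}}.\tag{3}$$

Two obstacles remain. First, the construction must work for an arbitrary $f$ and an arbitrarily degenerate tie. I show that small changes in the signal density can always imitate adding a small quadratic to $K_p$, and that this is enough freedom. Second, once $\operatorname{sign}0$ may take any value in $[-1,1]$, system (2) has a rest point at the origin. An approximation by a differential inclusion cannot exclude it. I use the noise in the log odds to derive an additional inequality that survives in the limit and leaves only the periodic solution.

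Theorem 1 supplies the second half of the following threshold result.

**Theorem 2.** *(i) In every regular environment with misinference below $\Delta^*$, almost surely $\pi_t$ converges weakly to a point mass at a stationary belief $\theta_\infty$, and $a_t\to a^*(\theta_\infty)$.*

*(ii) For every $\Delta>\Delta^*$, there is a nonempty open set of regular environments with misinference below $\Delta$ in which, almost surely, neither $\pi_t$ nor the empirical distribution of actions converges.*

The limit in part (i) is a Berk–Nash equilibrium in the sense of Esponda and Pouzo (2016). In part (ii), action frequencies have no limit, so allowing mixed equilibria does not restore convergence.

## 5. Characterization of the subjective noise

**Theorem 3.** *The tolerance $\Delta^*$ is infinite if and only if $f$ is log-concave.*

Log-concavity makes every $K_p$ strictly convex. For the converse, a single point at which $\rho''<0$ suffices. I use it to build a path of signal distributions along which the best fit moves from negative to positive values but never equals zero. The best fit must then jump, and a jump is a tie.

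Combining Theorems 2 and 3 gives the characterization.

**Corollary 1.** *Fix $f$, $h$, $\tilde Q$, and $\pi_0$ as in Section 3. The following statements are equivalent.*

*(i) The density $f$ is log-concave.*

*(ii) In every regular environment, beliefs and actions converge almost surely.*

*(iii) In a dense set of environments, action frequencies converge with positive probability whenever the environment is regular.*

Here (ii) implies (iii) trivially. Statement (iii) implies (i) because a dense set must meet the open set in Theorem 2(ii).

A one-dimensional summary statistic is therefore not needed for convergence. An agent who believes in logistic noise has none, yet her beliefs converge in every regular environment. Log-concavity is needed, even for the much weaker conclusion (iii).

## 6. Economic applications

**Allowing for outliers.** Two common ways to allow for outliers are Student-$t$ noise and a normal distribution contaminated by a wider one. Both can be arbitrarily close to the standard normal.

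**Proposition 1.** *Fix any true density $h$ as in Section 3.*

*(i) If $f$ is the Student-$t$ density with $\nu$ degrees of freedom, then $\Delta^*/\sqrt\nu\to1$ as $\nu\to\infty$.*

*(ii) If $f$ is the density of $(1-\alpha)\mathcal N(0,1)+\alpha\mathcal N(0,\tau^2)$, with $\tau>1$ fixed, then as $\alpha\to0$,*
$$\Delta^*\sim\sqrt{\frac{\log(1/\alpha)}{2(1-\tau^{-2})}}.$$

HKS's convergence result thus extends to these nearly normal agents for each fixed bound on misinference, but not uniformly in the bound.

**Neglected amplification.** Consider a representative agent with payoff (1), so that $a^*(\theta)=\theta$ when $f$ is symmetric. Let her prior and the true states be standard normal, and let her believe in Student-$t$ noise with $\nu>1$. Let $p$ be the equal mixture of $\mathcal N(-D,1)$ and $\mathcal N(D,1)$. The map $T_p$ describes an economy that amplifies good and bad shocks into booms and busts, a mechanism she overlooks.

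The function $K_p$ is even, and $D^2K_p''(0)\to-(\nu+1)$ as $D\to\infty$. Hence $p$ is tied for large $D$. By Theorem 1, a suitable and arbitrarily weak feedback from her action to the economy produces ever longer eras of optimism and pessimism.

Now place an agent who believes in normal noise in the same economy $T^\circ$. If $\varepsilon<1$, the map $\theta\mapsto\mathbb E[T^\circ(b_t,\theta)]$ is a contraction, so she has a unique stationary belief and converges to it. The two agents differ only in how they regard outliers.

## 7. Conclusion

Within the location models studied here, the convergence guarantee of HKS extends to log-concave subjective noise and no further. The negative result is an existence statement: the cycling environments form an open set, but I do not claim that this set is large. I have not extended HKS's further conclusion that the limit is stable. Densities with unbounded $(\log f)''$, and misinference exactly equal to $\Delta^*$, are also outside the results.

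## Appendix: Proofs

### A.1 *Auxiliary results*

Let $B=\sup|(\log f)''|$. On one of the two unit intervals adjacent to any $y$, we have $f\ge f(y)e^{-B/2}$. Since $f$ is integrable, $f(y)\to0$ as $|y|\to\infty$. Thus $\rho\ge0$ is well defined and tends to infinity in both directions.

Taylor's theorem gives $0\le\rho(y-\rho'(y)/B)\le\rho(y)-\rho'(y)^2/(2B)$. Hence $\rho'^2\le2B\rho$, and $\sqrt{1+\rho}$ is Lipschitz. It follows that as $|y|\to\infty$, uniformly over bounded $\theta$,
$$\frac{\rho(y-\theta)}{\rho(y)}\to1,\qquad\frac{\rho'(y-\theta)}{\rho(y)}\to0.\tag{4}$$
Also $|\rho'(y)|\le C(1+|y|)$, so $K_p$ is $C^2$ for $p\in\mathcal P$ and may be differentiated under the integral. Throughout, $C$ denotes a constant that may change from line to line.

Given $\Delta$, let $\bar\rho=\mathbb E\sup_{|x|\le\Delta}\rho(b_1+x)$, and choose $N$ with $\mathbb P(|b_1|\le N)>1/2$. Let $I_\Delta$ be a compact interval with $0$ in its interior such that $\rho(y-\theta)\ge2\bar\rho+6$ whenever $|y|\le N+\Delta$ and $\theta\notin\operatorname{int}I_\Delta$. Comparison with $\theta=0$ shows that all best fits of all $p\in\mathcal P_\Delta$ lie in $\operatorname{int}I_\Delta$.

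The first lemma is a version of the concentration results of Berk (1966) and Esponda, Pouzo, and Yamamoto (2021).

**Lemma 1.** *Suppose misinference is at most $\Delta$. Let $I=I_\Delta$ and $\bar K_t=t^{-1}\sum_{s\le t}K_{p_{a_s}}$. Almost surely, the following hold.*

*(i) $\pi_t(I)\to1$. For every nondegenerate compact interval $W\subseteq I$ and every $\eta>0$,*
$$\pi_t\big(\bar K_t\le\min\nolimits_W\bar K_t+\eta\ \big|\ W\big)\to1 .$$

*(ii) The actions stay in a compact subset of $A$. There are a constant $C$, depending only on $M$ and $I$, and a sequence $\eta_t\to0$ such that for all large $t$ and all $x\in I$,*
$$|a_{t+1}-a^*(x)|\le C\int_I|\theta-x|\,d\pi_t(\theta)+\eta_t .$$

*Proof.* The posterior is proportional to $e^{-tL_t}\pi_0$, where
$$L_t(\theta)=\frac1t\sum_{s\le t}\big[\rho(y_s-\theta)-\rho(y_s)\big].$$
On $I$, the $s$th summand and its derivative are bounded by $C(1+|b_s|)$. So almost surely the $L_t$ are equi-Lipschitz on $I$, as are the $\bar K_t$. The strong law for martingales with bounded conditional variances gives $L_t-(\bar K_t-\bar K_t(0))\to0$ at the rational points of $I$, and hence uniformly on $I$.

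By the ordinary strong law, for large $t$ we have $L_t\ge(\bar\rho+3)-(\bar\rho+1)=2$ outside $I$. Also $L_t\le1$ on a neighborhood of $0$ that does not depend on $t$. Therefore, along the path,
$$d\pi_t/d\pi_0\le Ce^{-t}\quad\text{outside }I.\tag{5}$$
Next, $\bar K_t\le\min_W\bar K_t+\eta/2$ on a subinterval of $W$ whose length, and hence prior mass, is bounded below. The conditional probability that $\bar K_t>\min_W\bar K_t+\eta$ is thus at most $Ce^{-t\eta/4}$ for large $t$. This proves (i).

By concavity, $M_a(a,\cdot)$ lies between difference quotients of $M$. It is therefore integrable under $\pi_0$, and under $\pi_t$, which has a bounded density with respect to $\pi_0$. By monotone convergence and Assumption 2, $a_{t+1}$ is the unique zero of $a\mapsto\int M_a(a,\theta)\,d\pi_t$.

Choose $[a',a'']\subset A$ containing $a^*(I)$ in its interior. For $a\in[a',a'']$ we have $|M_a(a,\cdot)|\le|M_a(a',\cdot)|+|M_a(a'',\cdot)|$. By (5), the integral of $M_a(a,\cdot)$ outside $I$ vanishes uniformly over these $a$. On $I$, $M_a(a',\cdot)$ is positive and $M_a(a'',\cdot)$ is negative, so $a_{t+1}\in[a',a'']$ for large $t$. The first-order condition now bounds $|M_a(a_{t+1},x)|$ by $C\int_I|\theta-x|\,d\pi_t$ plus a vanishing term. Since $M_{aa}$ is bounded away from zero on $[a',a'']\times I$, (ii) follows. □

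Let $\mathcal D$ be the space of smooth, compactly supported functions with integral zero. For $p\in\mathcal P$, $\phi_1,\phi_2\in\mathcal D$, and small $w\in\mathbb R^2$, the function $p^w=p+w_1\phi_1+w_2\phi_2$ is a positive density. By the implicit function theorem, $(b,w)\mapsto T_{p^w}(b)$ is $C^2$. It equals $T_p(b)$ for $b$ outside a fixed compact set. Thus $p^w\in\mathcal P$, and for $w$ near zero,
$$\sup_b|\nabla_wT_{p^w}(b)|\le C.\tag{6}$$

**Lemma 2.** *Let $p\in\mathcal P$, and let $I$ be a compact interval with $0$ in its interior. Every polynomial of degree at most two lies in the $C^2(I)$-closure of $\{K_\phi+kK_p:\phi\in\mathcal D,\ k\in\mathbb R\}$.*

*Proof.* A continuous linear functional on $C^2(I)$ has the form $F\mapsto c_0F(0)+c_1F'(0)+\int_IF''\,d\mu$, with $\mu$ a finite signed measure. By the Hahn–Banach theorem, it suffices to show that $c_0=c_1=\mu(I)=0$ for any functional that vanishes on the stated space. Put
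$$G(y)=c_0\rho(y)-c_1\rho'(y)+\int_I\rho''(y-\theta)\,d\mu(\theta).$$
By Fubini's theorem, $\int G\phi=0$ for all $\phi\in\mathcal D$, so $G$ is constant. Since also $\int Gp=0$, we have $G=0$.

Divide by $\rho(y)$ and let $y\to\infty$. By (4), $c_0=0$. Integrating in $y$ shows that $-c_1\rho(y)+\int\rho'(y-\theta)\,d\mu$ is constant, so (4) gives $c_1=0$. Integrating again shows that $\int\rho(y-\theta)\,d\mu$ is affine in $y$. By (4), its ratio to $\rho(y)$ tends to $\mu(I)$. If $\mu(I)\ne0$, it would have the same infinite limit in both directions, which no affine function does. □

**Lemma 3.** *Let $p\in\mathcal P$ be tied, with extreme best fits $\theta_-<\theta_+$. For every $\varepsilon>0$, there is a $\hat p\in\mathcal P$ with $\sup|T_{\hat p}-T_p|<\varepsilon$ that has exactly two best fits $x_-<x_+$. They satisfy $|x_\pm-\theta_\pm|<\varepsilon$ and $K_{\hat p}''(x_\pm)>0$.*

*Proof.* Let $I=I_{d(p)+1}$. By approximating $\theta$ and $\theta^2$ in Lemma 2, choose $\ell=K_{\phi_1}+k_1K_p$ and $g=K_{\phi_2}+k_2K_p$ with $\ell'>0$ and $(g'/\ell')'>0$ on $I$. For small $(s,c)$, the density
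$$\hat p=p-\frac{s\phi_1+c\phi_2}{1-sk_1-ck_2}$$
belongs to $\mathcal P_{d(p)+1}$, and $K_{\hat p}$ is a positive multiple of $K_p-s\ell-cg$. By (6), $T_{\hat p}\to T_p$ uniformly as $(s,c)\to0$.

Use $z=\ell(\theta)$ as the coordinate on $I$, and put $z_\pm=\ell(\theta_\pm)$. In this coordinate $g''>0$. The change of coordinate preserves the sign of a second derivative at a critical point.

For $c>0$, the function $-sz-cg$ is strictly concave, so $K_p-sz-cg$ has no minimizer in $(z_-,z_+)$. Fix $N>\max|g'|$. All minimizers are at least $z_+$ when $s=Nc$, and at most $z_-$ when $s=-Nc$. The sets of $s\in[-Nc,Nc]$ with a minimizer on a given side are closed, are nonempty, and cover the interval. So they share a point $s(c)$. Put $F_c=K_p-s(c)z-cg$. As $c\to0$, its minimizers approach the minimizers of $K_p$ while avoiding $(z_-,z_+)$, and hence approach $\{z_-,z_+\}$.

Fix $z_0\in(z_-,z_+)$. For $x<z_0<x'$, let $[F](x,x')$ be the height at $z_0$ of the chord of $F$ over $[x,x']$. Since $g''>0$, we have $\partial_x[g]<0<\partial_{x'}[g]$. Define the concave function
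$$V(c)=\inf_{x<z_0<x'}[K_p-cg](x,x').$$
For small $c>0$, $V(c)=\min F_c+s(c)z_0$. Hence, for every pair $x<z_0<x'$ and every $\eta$,
$$V(c+\eta)\le V(c)+\big([F_c](x,x')-\min F_c\big)-\eta\,[g](x,x').\tag{7}$$

A concave function has a finite second-order Taylor expansion almost everywhere. Choose a small $c>0$ at which $V$ has one. If $x$ and $x'$ both minimize $F_c$, then (7) forces $[g](x,x')=-V'(c)$. As $[g]$ is strictly monotone in each argument, there is exactly one minimizer on each side of $z_0$.

Suppose that $F_c''(x')=0$ at the right minimizer. For any fixed $n$, applying (7) to the pair $(x,x'+n\eta)$ gives
$$V(c+\eta)\le V(c)+\eta V'(c)-n\,\partial_{x'}[g](x,x')\,\eta^2+o(\eta^2).$$
Since $n$ is arbitrary, this contradicts the expansion of $V$. The pair $(x-n\eta,x')$ handles the left minimizer in the same way. □

The last lemma is deterministic. Its third inequality is the one that rules out the rest point of (2).

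**Lemma 4.** *Fix $\lambda>1$, and let $r$ be given by (3). For every $\varepsilon>0$, there is an $e>0$ with the following property. Let $t\ge1/e$, and let $\sigma_s\in\{-1,1\}$, $m_s\in[-1,1]$, and $Y_s\in\mathbb R$ satisfy $\sigma_sY_s\ge0$ for $0\le s\le t$. Suppose that for all $0\le i\le j\le t$,*
$$\begin{aligned}
&\Big|jm_j-\sum_{s<j}\sigma_s\Big|\le et,\qquad\Big|Y_j-\sum_{s<j}(r\sigma_s-m_s)\Big|\le et,\\
&|Y_j|-|Y_i|\ge\sum_{i\le s<j}(r-\sigma_sm_s)-et.
\end{aligned}\tag{8}$$
*Then for some $c>0$, $\sigma_s=\sigma^c(s)$ in all but at most $\varepsilon t$ of the periods $1\le s\le t$.*

*Proof.* Suppose not, and take counterexamples with $e\to0$. Along a subsequence, the functions $x\mapsto\sigma_{\lfloor xt\rfloor}$ converge weak-* in $L^\infty[0,1]$ to some $\sigma$ with $|\sigma|\le1$. By (8), $m_{\lfloor xt\rfloor}$ converges for each $x>0$, and $Y_{\lfloor xt\rfloor}/t$ converges uniformly. The limits are
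$$m(x)=\frac1x\int_0^x\sigma,\qquad Y(x)=\int_0^x(r\sigma-m).$$
Almost everywhere on $\{Y\ne0\}$, we have $\sigma=\operatorname{sign}Y$. The last inequality in (8) gives $|Y|'\ge r-\sigma m$ almost everywhere.

*The set $\{Y=0\}$ is null.* The derivative of a locally Lipschitz function vanishes almost everywhere on each of its level sets. So almost everywhere on $\{Y=0\}$, we have $m=r\sigma$ and $0\ge r-\sigma m=r(1-\sigma^2)$. Thus $|\sigma|=1$ and $|m|=r$ there. But almost everywhere on $\{|m|=r\}$, we have $0=xm'=\sigma-m$, so $|\sigma|=r<1$. The claim follows.

*The length of a spell.* Call a component of $\{Y\neq0\}$ a spell. Consider one with left endpoint $x_0$ and sign $\varsigma$. If $x_0=0$, then $m=\varsigma$ on the spell and $|Y|'=r-1<0$, which is impossible. So $x_0>0$. With $n=1-\varsigma m(x_0)\le2$, integration along the spell gives
$$\varsigma m(x_0z)=1-\frac nz,\qquad|Y(x_0z)|=x_0\big[n\log z-(1-r)(z-1)\big].$$
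Positivity requires $n>1-r$. Unless it reaches $1$ first, the spell ends at $x_0Z(n)$, where $Z(n)>1$ solves
$$n=(1-r)\frac{Z-1}{\log Z}.$$
The function $Z$ is continuous and increasing.

By strict concavity, the bracket above has a negative derivative at $Z(n)$. This means that $\varsigma m>r$ at the end of the spell. Near that point, $\varsigma Y'\le r-\varsigma m<0$. So a spell of the opposite sign begins immediately, with parameter
$$\Gamma(n)=2-\frac n{Z(n)}=2-(1-r)\frac{1-1/Z(n)}{\log Z(n)}\in(1+r,2).$$

*All spells have the same ratio.* Since $(1-1/Z)/\log Z$ decreases in $Z$, the map $\Gamma$ is a continuous increasing map of $[1+r,2]$ into itself. The equation $\Gamma(n)=n$ reads $(1-r)(Z-1/Z)=2\log Z$. As $(Z-1/Z)/\log Z$ is strictly increasing, its only solution is $Z=\lambda$. The intervals $\Gamma^k([1+r,2])$ therefore shrink to this fixed point.

The ratio of the endpoints of any spell is at most $Z(2)$, and $\{Y=0\}$ is null, so spells begin arbitrarily close to $0$. The completed successors of any spell have ratios in $[Z(1+r),Z(2)]$, so its successors fill the rest of $(0,1]$ up to their endpoints. Every spell is thus a $k$th successor for arbitrarily large $k$, and its parameter is the fixed point of $\Gamma$.

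It follows that $\sigma=\sigma^c$ almost everywhere for some $c>0$. Weak-* convergence of $\pm1$-valued functions to a $\pm1$-valued limit implies convergence in $L^1$. Because $\sigma^c$ has finitely many jumps on each $[\eta,1]$, the fraction of periods with $\sigma_s\ne\sigma^{ct}(s)$ tends to zero. This contradicts the choice of counterexamples. □

### A.2 *Proof of Theorem 1*

By Lemma 3 and the continuity of $a^*$, it suffices to treat a density $p$ with exactly two best fits $x_-<x_+$, at which $R=K_p$ has a positive second derivative. Let $I=I_{d(p)+1}$.

**Step 1: The environment.** Adding a multiple of $R$ to a function changes neither its slopes at $x_\pm$ nor the difference between its values there. Approximating $\theta$ in Lemma 2 and rescaling therefore gives a $\phi\in\mathcal D$ with
$$K_\phi(x_-)-K_\phi(x_+)=1.$$
Approximating $(\theta-x_-)(\theta-x_+)$, and subtracting a small multiple of $\phi$, gives a $\psi\in\mathcal D$ with
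$$K_\psi(x_-)=K_\psi(x_+),\qquad K_\psi'(x_\pm)\ne0 .$$
For $\sigma=\pm$, define
$$a^\sigma=a^*(x_\sigma),\qquad\gamma_\sigma=-\frac{K_\psi'(x_\sigma)}{R''(x_\sigma)},\qquad\hat\gamma_\sigma=\gamma_\sigma\,(a^*)'(x_\sigma).$$
Then $a^+\ne a^-$ and $\hat\gamma_\sigma\ne0$.

Choose smooth functions $\omega_\sigma:A\to[0,1]$ with disjoint compact supports and $\omega_\sigma=1$ near $a^\sigma$. Choose a smooth $\chi:\mathbb R\to[-2,2]$ with bounded derivative and $\chi(x)=x$ on $[-1,1]$. With $r$ as in (3) and $\delta>0$ small, put
$$u(a)=\omega_+(a)-\omega_-(a),\qquad v(a)=ru(a)-\sum_\sigma\omega_\sigma(a)\,\chi\Big(\frac{a-a^\sigma}{\delta\hat\gamma_\sigma}\Big),$$
$$p_a^\circ=p+\delta u(a)\psi+\delta^{3/2}v(a)\phi,\qquad T^\circ(b,a)=T_{p^\circ_a}(b),\qquad\iota=\delta^3 .$$

For the rest of this proof, $O(\cdot)$ and $o(\cdot)$ refer to $\delta\to0$. They denote deterministic bounds that are uniform over actions, periods, priors, and environments within distance $\iota$ of $T^\circ$. "Eventually" means almost surely for all $t$ beyond a finite random date, which may depend on $\delta$, the prior, and the environment.

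We have $|u|\le1$, $|v|\le3$, $u'=O(1)$, and $v'=O(1/\delta)$. By (6), $T^\circ-T_p=O(\delta)$ and $T_a^\circ=O(\delta^{1/2})$. This proves part (i).

Now fix any environment $T$ within distance $\iota$ of $T^\circ$. Since $|\rho'(y)|\le C(1+|y|)$, its signal densities satisfy
$$K_{p_a}=R+\delta u(a)K_\psi+\delta^{3/2}v(a)K_\phi+O(\delta^3)\quad\text{on }I.\tag{9}$$

**Step 2: Static estimates.** Choose disjoint compact intervals $W_\sigma\subset I$, independent of $\delta$, with $x_\sigma\in\operatorname{int}W_\sigma$ and $R''>0$ on $W_\sigma$. Because $\rho$ is not periodic, $\rho(y_0-x_-)\ne\rho(y_0-x_+)$ for some $y_0$. After shrinking the $W_\sigma$, we can find an interval $J$ around $y_0$ and a $\kappa\in(0,1)$ such that, for small $\delta$:

**(N)** For $y\in J$, $\theta\in W_-$, and $\theta'\in W_+$, the difference $\rho(y-\theta)-\rho(y-\theta')$ has a constant sign and absolute value at least $\kappa$. Moreover, $\mathbb P(T(b_1,a)\in J)\ge\kappa$ for every $a$.

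Three further facts hold for small $\delta$.

**(L)** Suppose $K=R+\delta mK_\psi+\delta^{3/2}wK_\phi+O(\delta^3)$ on $I$, with $|m|\le1$ and $|w|\le3$. Then every point of $I$ with $K\le\min_IK+\delta^3$ lies in $W_-\cup W_+$. Every point of $W_\sigma$ with $K\le\min_{W_\sigma}K+\delta^3$ equals $x_\sigma+\delta\gamma_\sigma m+o(\delta)$.

The first assertion holds because $K=R+O(\delta)$. For the second, consider the sum of the first three terms. Its second derivative is bounded away from zero on $W_\sigma$, and its derivative at $x_\sigma+\delta\gamma_\sigma m$ is $o(\delta)$. So its minimizer on $W_\sigma$ is within $o(\delta)$ of that point. Any point of $W_\sigma$ whose value is within $O(\delta^3)$ of the minimum is within $O(\delta^{3/2})$ of the minimizer.

**(H)** If $x'_\sigma=x_\sigma+O(\delta)$ for both $\sigma$, then
$$K_{p_a}(x'_-)-K_{p_a}(x'_+)=\delta^{3/2}v(a)+O(\delta^2).$$

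This follows from (9), the equalities $R(x_-)=R(x_+)$ and $R'(x_\pm)=0$, and the choice of $\phi$ and $\psi$.

**(A)** If $a=a^\sigma+\delta\hat\gamma_\sigma m+o(\delta)$ with $|m|\le1$, then $u(a)=\sigma$ and $v(a)=r\sigma-m+o(1)$.

This is immediate from the definitions.

Suppose that $\theta$ is stationary, and let $a=a^*(\theta)$. By (L), $\theta=x_\sigma+\delta\gamma_\sigma u(a)+o(\delta)$ for some $\sigma$. By (A), $u(a)=\sigma$ and $\sigma v(a)=r-1+o(1)$. Then (H) gives
$$K_{p_a}(x_{-\sigma})-K_{p_a}(\theta)=\delta^{3/2}(r-1+o(1))<0,$$
a contradiction. This proves part (ii).

**Step 3: Actions reveal the history.** Define
$$\Lambda_t=\log\frac{\pi_t(W_+)}{\pi_t(W_-)},\qquad m_t=\frac1t\sum_{s=1}^tu(a_s),\qquad m_0=0.$$
Let $\sigma_t=1$ if $\Lambda_t\ge0$, and $\sigma_t=-1$ otherwise. Call period $t$ *undecided* if $|\Lambda_t|<\delta^{-1/4}$, and let $U_t$ be the indicator of this event.

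By (9), fact (L) applies to $\bar K_t$ with $m=m_t$. Lemma 1(i) then shows that $\pi_t(W_-\cup W_+)\to1$. It also shows that the conditional posterior $\pi_t^\sigma=\pi_t(\cdot\mid W_\sigma)$ puts mass tending to $1$ within $o(\delta)$ of $x_\sigma+\delta\gamma_\sigma m_t$.

If $U_t=0$, then $\pi_t(W_{-\sigma_t})\le\exp(-\delta^{-1/4})=o(\delta)$. Using Lemma 1(ii), we conclude that eventually $U_t=0$ implies
$$\int_I|\theta-x_{\sigma_t}-\delta\gamma_{\sigma_t}m_t|\,d\pi_t=o(\delta),\qquad a_{t+1}=a^{\sigma_t}+\delta\hat\gamma_{\sigma_t}m_t+o(\delta).\tag{10}$$
By (A), in these periods
$$u(a_{t+1})=\sigma_t,\qquad v(a_{t+1})=r\sigma_t-m_t+o(1).\tag{11}$$

**Step 4: The drift of the log odds.** For a probability measure $\zeta$ on $I$, let $G(\zeta,y)=-\log\int e^{-\rho(y-\theta)}d\zeta(\theta)$. By Bayes' rule,
$$\xi_{t+1}:=\Lambda_{t+1}-\Lambda_t=G(\pi_t^-,y_{t+1})-G(\pi_t^+,y_{t+1}).$$
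We have $|G(\zeta,y)-\rho(y)|\le C(1+|y|)$, so the $\xi_t$ have bounded conditional second moments. Write $\mathbb E_t$ for the objective expectation given the first $t$ periods.

Let $\zeta_t^\sigma$ be $\pi_t$ conditioned on $|\theta-x_\sigma|\le(|\gamma_\sigma|+1)\delta$. By Step 3, the total variation distance between $\zeta_t^\sigma$ and $\pi_t^\sigma$ vanishes as $t\to\infty$. Thus $G(\zeta_t^\sigma,y)-G(\pi_t^\sigma,y)\to0$ locally uniformly in $y$. Since $|T(b,a)|\le|b|+d(p)+1$, dominated convergence shows that replacing each $\pi_t^\sigma$ by $\zeta_t^\sigma$ changes $\mathbb E_t\xi_{t+1}$ by an amount that vanishes as $t\to\infty$.

If a random variable $X$ takes values in an interval of length $l$, then Jensen's inequality and Hoeffding's lemma give $0\le\log\mathbb Ee^{-X}+\mathbb EX\le l^2/8$. Hence
$$G(\zeta_t^\sigma,y)=\int\rho(y-\theta)\,d\zeta_t^\sigma(\theta)+(1+y^2)\,O(\delta^2).$$
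Take expectations and apply (H). Eventually, in decided and undecided periods alike,
$$\mathbb E_t\xi_{t+1}=\delta^{3/2}v(a_{t+1})+O(\delta^2).\tag{12}$$

**Step 5: Indecision is rare.** The argument is a discrete analog of the use of Tanaka's formula to bound occupation times. Let $\Phi(x)=\sqrt{1+x^2}$. By convexity,
$$\Phi(\Lambda_{t+1})-\Phi(\Lambda_t)-\Phi'(\Lambda_t)\xi_{t+1}\ge0.$$
If $y_{t+1}\in J$, then $|\xi_{t+1}|\ge\kappa$ by (N), and the left side is at least $\frac{\kappa^2}2\min_{|x-\Lambda_t|\le1}\Phi''(x)$. Since $\Phi''(x)=(1+x^2)^{-3/2}$, its conditional expectation in an undecided period is at least a positive constant times $\delta^{3/4}$. This dominates the drift in (12), which is $O(\delta^{3/2})$.

In a decided period, $\Phi'(\Lambda_t)=\sigma_t+o(1)$ and (11) applies. Combining the two cases, for small $\delta$ we eventually have
$$\delta^{-3/2}\,\mathbb E_t\big[\Phi(\Lambda_{t+1})-\Phi(\Lambda_t)\big]\ge r-\sigma_tm_t-o(1)+\delta^{-1/2}U_t.\tag{13}$$

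The martingale parts of $\Lambda_t$ and $\Phi(\Lambda_t)$ have increments with bounded conditional variances. By the martingale strong law, their maximal absolute values up to period $t$, divided by $t$, tend to zero almost surely.

Put $Y_t=\delta^{-3/2}\Lambda_t$. By (12), $\limsup|Y_t|/t\le4$. Summing (13) and using $0\le\Phi(x)-|x|\le1$ then gives
$$\limsup_{t\to\infty}\frac1t\sum_{s<t}U_s\le6\delta^{1/2}.\tag{14}$$

**Step 6: Conclusion.** Sum (11), (12), and (13) over periods up to $t$. The martingale terms and the finitely many early periods contribute a vanishing fraction of $t$. By (14), the failure of (11) in undecided periods contributes $O(\delta^{1/2})t$. Hence there is an $e=o(1)$ such that, eventually, (8) holds for all $0\le i\le j\le t$.

Choose $\delta$ so small that Lemma 4 applies with $\varepsilon/2$ and that $6\delta^{1/2}<\varepsilon/4$. For each large $t$, there is then a $c$ such that all but $\varepsilon t$ of the periods $s\le t$ satisfy both (10) and $\sigma_s=\sigma^c(s)$. For small $\delta$, (10), Markov's inequality, and $\pi_s(I)\to1$ give the two inequalities of Definition 3. This proves part (iii). □

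### A.3 *Proof of Theorem 2*

*Part (i).* Let $\Delta<\Delta^*$ be the misinference, and let $I=I_\Delta$. Fix a path on which Lemma 1 holds. Choose a compact interval $A_0\subset A$ containing $a^*(I)$ and all actions on the path.

The density $p_a(y)$ is jointly $C^1$ in $(a,y)$. So for each probability measure $\mu$ on $A_0$, the mixture $p_\mu=\int p_a\,d\mu(a)$ belongs to $\mathcal P_\Delta$ and has a unique best fit $\beta(\mu)$. Write $\beta(a)$ when $\mu$ is a point mass at $a$. The function $K_{p_\mu}(\theta)$ is jointly continuous, and the pairs $(\mu,\theta)$ with $\theta\in I$ form a compact space. Hence $\beta$ is uniformly continuous, and approximate minimizers of $K_{p_\mu}$ are uniformly close to $\beta(\mu)$.

Let $\mu_t$ be the empirical distribution of actions, and put $x_t=\beta(\mu_t)$. By these properties and Lemma 1,
$$x_{t+1}-x_t\to0,\qquad\int_I|\theta-x_t|\,d\pi_t\to0,\qquad a_{t+1}-a^*(x_t)\to0.\tag{15}$$

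A common minimizer of two functions minimizes their mixtures, so $\beta$ has convex level sets. (This property is familiar from the theory of point forecasts; see Gneiting 2011.) Along a segment of measures, $\beta$ is therefore continuous with connected level sets, and so monotone. Consequently $x_{t+1}$ lies between $x_t$ and $\beta(a_{t+1})$.

Suppose that $\liminf x_t<\limsup x_t$. By regularity, some nonstationary $x$ lies strictly between them. Assume that $\beta(a^*(x))>x$; the other case is symmetric. There are infinitely many $t$ with $x_{t+1}<x\le x_t$. Along them, (15) gives $x_t\to x$ and $\beta(a_{t+1})\to\beta(a^*(x))$. For large such $t$, both $x_t$ and $\beta(a_{t+1})$ are at least $x$, so $x_{t+1}\ge x$. This is a contradiction.

Thus $x_t$ has a limit $\theta_\infty$, and (15) gives convergence of beliefs and actions. Since $\mu_t$ converges to the point mass at $a^*(\theta_\infty)$, continuity gives $\theta_\infty=\beta(a^*(\theta_\infty))$.

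*Part (ii).* Apply Theorem 1 to a tied $p$ with $d(p)<\Delta$. For small $\varepsilon$ and $\iota$, the resulting environments have misinference below $\Delta$. They are regular because they have no stationary beliefs.

For either sign $\sigma$ and any $c$, a spell of $\sigma^c$ with that sign ends at some date in $[t/\lambda^2,t]$. Up to that date, the sign has prevailed for a fraction $\lambda/(\lambda+1)$ of the time. So on a $(\lambda,\varepsilon)$-cycle, the frequency of actions within $\varepsilon$ of $a^*(\theta_\sigma)$ has upper limit at least
$$\frac{\lambda}{\lambda+1}-\lambda^2\varepsilon .$$
For small $\varepsilon$, this exceeds $1/2$, and the two closed neighborhoods are disjoint. By the portmanteau theorem, the empirical distribution has no weak limit. Likewise, $\pi_t$ puts mass at least $1-\varepsilon$ on each of two disjoint closed intervals infinitely often, so it has no weak limit either. □

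### A.4 *Proof of Theorem 3*

If $f$ is log-concave, then $\rho''$ is continuous, nonnegative, and not identically zero. Every $p\in\mathcal P$ is positive, so $K_p''>0$ and no $p$ is tied.

The converse uses the following observation.

**(J)** Let $(K_w)_{w\in[0,1]}$ be a jointly continuous family of functions that attain their minima, with all minimizers in a common compact set. Suppose that some point $x$ minimizes no $K_w$, that all minimizers of $K_0$ lie below $x$, and that all minimizers of $K_1$ lie above $x$. Then some $K_w$ has two minimizers.

Indeed, the sets of $w$ with a minimizer below $x$ and with a minimizer above $x$ are closed, are nonempty, and cover $[0,1]$. By compactness, the hypotheses of (J) are inherited by all sufficiently late members of a sequence of jointly continuous families that converges locally uniformly in $(w,\theta)$, provided that their minimizers stay in a common compact set.

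Suppose that $\rho''(y_0)<0$. I first construct a compactly supported probability measure $\mu^*$ with
$$\int\rho'\,d\mu^*=0,\qquad\int\rho''\,d\mu^*<0.$$
If $\rho'(y_0)=0$, take the point mass at $y_0$. If $\rho'(y_0)<0$, add to this point mass Lebesgue measure on $[0,N]$, multiplied by $k_N=-\rho'(y_0)/(\rho(N)-\rho(0))$. The integral of $\rho'$ is then zero. The integral of $\rho''$ is $\rho''(y_0)+k_N(\rho'(N)-\rho'(0))$, which is negative for large $N$ by (4). Normalize to obtain $\mu^*$. If $\rho'(y_0)>0$, use $[-N,0]$ instead.

Choose $y_-$ below and $y_+$ above all minimizers of $\rho$, with $\rho'(y_\pm)\ne0$. Let $\mu_w$ run along two segments, from the point mass at $y_-$ to $\mu^*$, and from $\mu^*$ to the point mass at $y_+$. Put $K_w(\theta)=\int\rho(y-\theta)\,d\mu_w(y)$. The minimizers of $K_0$ are negative, and those of $K_1$ are positive. Moreover, $K_w'(0)\ne0$ except at $\mu^*$, where $K_w''(0)<0$. So the hypotheses of (J) hold with $x=0$.

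It remains to pass to densities in $\mathcal P$. Take smooth $\omega_n:\mathbb R\to(0,1]$, each equal to $1$ outside a compact set, with $\omega_n\to0$ pointwise. Take smooth densities $\varphi_n$ supported on $[-1/n,1/n]$, and let
$$p_w^n=\omega_nh+\Big(1-\int\omega_nh\Big)\,\mu_w*\varphi_n .$$
This density is positive and $C^1$, and equals $h$ outside a compact set, so it belongs to $\mathcal P$. By dominated convergence, $K_{p_w^n}(\theta)\to K_w(\theta)$ locally uniformly in $(w,\theta)$. The best fits stay bounded, because $K_{p^n_w}(0)$ is bounded and, for large $n$, at least half the mass lies in a fixed compact set. By (J), some $p_w^n$ is tied, so $\Delta^*<\infty$. □

### A.5 *Proof of Proposition 1*

Let $S=\sqrt\nu$ in case (i), and $S=\sqrt{2\log(1/\alpha)/(1-\tau^{-2})}$ in case (ii). We must show that $\Delta^*/S$ tends to $1$ and to $1/2$, respectively.

Measure signals and fundamentals in units of $S$. In case (i), $\rho(Sz)$ is a positive multiple of $\rho_0(z)=\log(1+z^2)$. In case (ii), $f$ is within a factor of two of its larger weighted component, so $2\rho(Sz)/S^2$ converges uniformly to
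$$\rho_0(z)=\min\{z^2,\ 1+\tau^{-2}(z^2-1)\}.$$
In both cases, $\rho_0$ is even, unbounded, strictly increasing in $|z|$, and of at most quadratic growth.

Fix $d>0$. Under any $p\in\mathcal P_{dS}$, the rescaled signal has absolute value at most $d+|b_1|/S$. Along any sequence of such densities with $S\to\infty$, a subsequence of the rescaled laws therefore converges to a measure $\mu$ on $[-d,d]$. The rescaled functions $K_p$ converge locally uniformly to $\int\rho_0(z-\theta)\,d\mu(z)$, and their minimizers stay bounded. All limit points of rescaled best fits minimize this limit, and so lie in $[-d,d]$.

*Upper bounds.* The densities $(1-w)h(\cdot+dS)+wh(\cdot-dS)$ belong to $\mathcal P_{dS}$. The corresponding limits are
$$K_w(\theta)=(1-w)\rho_0(\theta+d)+w\rho_0(\theta-d).$$
The unique minimizer is $-d$ at $w=0$ and $d$ at $w=1$.

In case (i), take $d>1$. Then $K_w''(0)=\rho_0''(d)<0$, so $x=0$ is never a minimizer. In case (ii), take $d\in(1/2,1)$ and $x=d-1\in(-d,d)$. For $w>0$, the derivative of $K_w$ jumps downward at $x$, so $x$ is again never a minimizer. In both cases, (J) gives $\Delta^*\le dS$ for large $S$.

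*Lower bound in case (i).* Let $d<1$, and suppose that $\mathcal P_{dS}$ contains a tied density along a sequence $S\to\infty$. Between two best fits lies a point at which $K_p'=0$ and $K_p''\le0$. Since $\rho_0'$ and $\rho_0''$ are bounded and uniformly continuous, passing to the limit gives a measure $\mu$ on $[-d,d]$ and a $\theta\in[-d,d]$ with
$$\int\big[\rho_0''(z-\theta)-\theta\rho_0'(z-\theta)\big]\,d\mu(z)\le0.$$
By symmetry, assume that $s=-\theta\ge0$, and put $x=z-\theta\in(s-1,s+1)$. The integrand has the sign of $1-x^2+sx(1+x^2)$. This is positive in each of three cases:

- For $0\le x<1$, this is immediate.
- For $1\le x<1+s$, we have $x^2-1<s(1+x)\le sx(1+x^2)$.
- For $s-1<x<0$, we have $1-x^2>s(1+|x|)\ge s|x|(1+x^2)$.

This contradiction gives $\Delta^*\ge dS$ for large $S$.

*Lower bound in case (ii).* Let $d<d'<1/2$, and return to the original units. For large $S$, all best fits of all $p\in\mathcal P_{dS}$ lie in $[-d'S,d'S]$. It suffices to show that $K_p''>0$ on this interval.

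Put $k=1-\tau^{-2}$, and let $\omega(y)$ be the conditional probability of the wide component given the noise value $y$. Direct calculation gives, for $\alpha\le1/2$,
$$\rho''(y)=1-k\omega(y)-k^2y^2\omega(y)(1-\omega(y)),\qquad\omega(y)\le2e^{k(y^2-S^2)/2}.$$
Thus $\rho''(y)\ge-y^2$ everywhere, and $\rho''\ge1/2$ on $[-2d'S,2d'S]$ for large $S$.

Let $|\theta|\le d'S$, and let $E$ be the event that $|b_1|\le(d'-d)S$. On $E$, we have $|T_p(b_1)-\theta|\le2d'S$. Off $E$, we have $|T_p(b_1)-\theta|\le C|b_1|$, with $C$ depending only on $d$ and $d'$. Hence
$$K_p''(\theta)\ge\tfrac12\,\mathbb P(E)-C^2\,\mathbb E\big[b_1^2\mathbf 1_{E^c}\big].$$
The right side tends to $1/2$ because $b_1$ has finite variance. So $\Delta^*\ge dS$ for large $S$. □
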